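\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\hdis}{\widehat{\mathrm{dis}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\sgn}{\mathrm{sign}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
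\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ws}{\mathbf{w}^{\ast}}

\title{A Rescaled Perceptron Learns Halfspaces with Adversarial Noise:\\ Optimal Sample Complexity and No Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kontonis, Tzamos and Zarifis showed that homogeneous halfspaces can be learned to error $O(\opt)+\eps$ from $\wt O(d/\eps^4)$ examples under any well-behaved marginal. We reach this error with $O(d/\eps)$ examples, which is optimal even without noise, in time nearly linear in the size of the input. If an adaptive adversary also replaces an $\eta$ fraction of the examples, the error is $O(\opt+\eta)+\eps$. At the cost of a factor $\log(1/\eps)$ in the sample size, all density and moment assumptions can be replaced by one condition: a halfspace that is much closer to the target in angle disagrees with it much less often.

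As an application, we learn halfspaces with arbitrary thresholds to error $O(\opt+\eta)+\eps$ in polynomial time under every $(-1)$-concave marginal. This class contains all log-concave, Cauchy and Student distributions with at least one degree of freedom. Constant-factor guarantees for arbitrary thresholds were previously known under Gaussian marginals, and under log-concave marginals when only the labels are corrupted.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A \emph{homogeneous halfspace} is a classifier $h_{\bw}(\bx)=\sgn(\ip{\bw}{\bx})$ on $\R^d$, where $\sgn(0)=1$. An \emph{affine halfspace} is a classifier of the form $\sgn(\ip{\bw}{\bx}+b)$. Both are easy to learn from clean data. With adversarial labels, Statistical Query algorithms cannot come within $\eps$ of the best halfspace in time $\poly(d/\eps)$, even on Gaussian data \cite{DKZ20,GGK20}. The natural goal is therefore to come within a constant factor. We pursue it in a model that combines adversarial label noise with the nasty noise of \cite{BEK02}.

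\begin{definition}[Learning with adversarial noise]
Let $\D$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $\D_{\bx}$ and arbitrary labels. An \emph{$\eta$-corrupted sample} of size $m$ is produced by drawing $m$ independent examples from $\D$, after which an adversary inspects them and replaces at most $\eta m$ by arbitrary labeled examples. From such a sample the learner must find a hypothesis $h$ with small error $\err_{\D}(h)=\pr_{(\bx,y)\sim\D}[h(\bx)\ne y]$. We compare it with a fixed target halfspace, with unit weight vector $\ws$ and error $\opt$.
\end{definition}

One should think of the target as the best halfspace, although no proof uses its optimality. The case $\eta=0$ is the agnostic model.

For that case, Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ20} proved that SGD on a sigmoid loss learns homogeneous halfspaces to error $O(\opt)+\eps$ with $\wt O(d/\eps^4)$ examples. They require the marginal to be \emph{well-behaved}. This means that it is isotropic and that, for constants $U,R$, the density of each two-dimensional projection satisfies two bounds. It is at least $1/U$ on the disc of radius $R$ about the origin, and it is dominated by a radial function whose supremum, integral and first moment are at most $U$.

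Later work has strengthened this result for log-concave marginals. Shen obtained sample complexity $\wt O(d/\eps)$ in the isotropic case and allowed corrupted points \cite{She21a,She21b,She23}. Zheng \cite{Zhe26} recently handled affine halfspaces when $\eta=0$; see also \cite{DKM26}. All of these analyses use density bounds together with moment bounds. We show that the algorithmic problem needs neither.

\subsection{Our Contributions}

Write $\dis(\bu)=\pr_{\bx\sim\D_{\bx}}[h_{\bu}(\bx)\ne h_{\ws}(\bx)]$. Our assumption concerns only this function.

\begin{definition}[Round distributions]\label{def:round}
For $\kappa\ge2$, the marginal $\D_{\bx}$ is \emph{$\kappa$-round at $\ws$} if for all unit vectors $\bu,\bw$,
\[
\|\bu-\ws\|\le\|\bw-\ws\|/\kappa\quad\Longrightarrow\quad\dis(\bu)\le\dis(\bw)/100 .
\]
For $\lambda\ge1$, it is \emph{$\lambda$-proportional at $\ws$} if there is $\alpha>0$ such that $\alpha\|\bu-\ws\|\le\dis(\bu)\le\lambda\alpha\|\bu-\ws\|$ for all unit vectors $\bu$.
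\end{definition}

A $\lambda$-proportional marginal is $100\lambda$-round. A well-behaved marginal is $O(1)$-proportional at every unit vector. Indeed, two halfspaces at angle $\theta$ disagree on two planar sectors of angle $\theta$, whose total mass lies between $R^2\theta/U$ and $U\theta/\pi$.

Roundness is much weaker than being well-behaved. It is preserved under mixtures. It is unaffected if each point is multiplied by its own positive scalar, so it implies no tail bound. It also allows the density to vanish or blow up on the decision boundary. For example, let $\ws=\be_1$, let $x_1$ be symmetric with $\pr[|x_1|\le t]=t^q$ on $[0,1]$, and let the other coordinates be independent standard Gaussians. Then $\dis(\bu)=\Theta_q(\|\bu-\ws\|^q)$, so the marginal is $O_q(1)$-round for every $q>0$.

\begin{theorem}\label{thm:intro-main}
Suppose that $\D_{\bx}$ is $O(1)$-round at $\ws$. Given an $\eta$-corrupted sample of size $m=O(d\log(1/\eps)/\eps)$, Algorithm~\ref{alg:main} runs in time $\wt O(md)$ and, with probability $99\%$, returns a homogeneous halfspace of error $O(\opt+\eta)+\eps$. If $\D_{\bx}$ is $O(1)$-proportional at $\ws$, and in particular if it is well-behaved, then $m=O(d/\eps)$ suffices.
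\end{theorem}

Every learner needs $\Omega(d/\eps)$ examples, already for noiseless Gaussian data \cite{Lon95}. As far as we know, no efficient constant-factor agnostic learner was known to match this bound, even for Gaussian marginals.

Our second result removes the restriction to homogeneous halfspaces. Following Borell \cite{Bor75}, we call a distribution on $\R^d$ \emph{$(-1)$-concave} if it has a density $f$ such that $f^{-1/(d+1)}:\R^d\to(0,\infty]$ is convex. This class contains every log-concave density. It also contains the densities proportional to $(1+\|\bx\|)^{-(d+s)}$ or $(1+\|\bx\|^2)^{-(d+s)/2}$ for $s\ge1$, which have no mean when $s=1$. It is closed under invertible affine maps and under conditioning on convex sets.

\begin{theorem}\label{thm:intro-affine}
Suppose that $\D_{\bx}$ is an unknown $(-1)$-concave distribution and that the target is any affine halfspace. There is a polynomial-time algorithm that, given an $\eta$-corrupted sample of size $\wt O(d^4/\eps)$, returns with probability $99\%$ an affine halfspace of error $O(\opt+\eta)+\eps$. The constant in the error bound is absolute.
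\end{theorem}

Theorem~\ref{thm:intro-affine} extends the main result of \cite{Zhe26} to heavy tails and to corrupted points at the same time. Like that result, it relies on a variance inequality from a recent preprint of Letwin \cite{Let26}. Theorem~\ref{thm:intro-main} does not. We have not tried to optimize the factor $d^4$ or any constant. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Polynomial-time learners whose error is within a constant factor of the noise rate, plus $\eps$.}\label{tab}
\begin{tabular}{lllll}
\hline\hline
 & Halfspaces & Marginal & Corruptions & Samples\\
\hline\hline
\cite{DKTZ20} & homogeneous & well-behaved & labels & $\wt O(d/\eps^4)$\\
\cite{She21a} & homogeneous & isotropic log-concave & labels & $\wt O(d/\eps)$\\
\cite{She21b} & homogeneous & isotropic log-concave & points and labels & $\wt O(d/\eps)$\\
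Theorem~\ref{thm:intro-main} & homogeneous & well-behaved & points and labels & $O(d/\eps)$\\
Theorem~\ref{thm:intro-main} & homogeneous & round & points and labels & $O(d\log(1/\eps)/\eps)$\\
\hline
\cite{DKS18} & affine & Gaussian & points and labels & $\poly(d/\eps)$\\
\cite{Zhe26} & affine & log-concave & labels & $\poly(d/\eps)$\\
Theorem~\ref{thm:intro-affine} & affine & $(-1)$-concave & points and labels & $\wt O(d^4/\eps)$\\
\hline
\end{tabular}
\end{table}

\subsection{Overview of Techniques}

The batch Perceptron moves its current vector $\bw$ along the average of the vectors $\bz=y\bx$ on which it errs. Uncorrupted mistakes push it towards $\ws$, but a few long corrupted vectors can outweigh them. We are free to rescale each $\bz$, and we divide it by $\|\bz\|_\Sigma=(\bz^\top\Sigma\bz)^{1/2}$ for a positive definite $\Sigma$ of trace one. For \emph{any} set of vectors, some such $\Sigma$ makes the rescaled second moment $O(1)$ in every direction. This limits the influence of the corrupted mistakes.

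The main observation is that \emph{no} trace-one $\Sigma$ can shrink the useful mistakes too much. If $\ip{\ws}{\bz}\le t\|\bz\|_\Sigma$, then the random vector $\ws+t\bxi$ with $\bxi\sim\mathcal N(0,\Sigma)$ errs on $\bz$ with constant probability. This vector is at distance about $t$ from $\ws$. When $t\ll\|\bw-\ws\|$, roundness says that it makes far fewer mistakes than $\bw$. Hence many mistakes of $\bw$ keep a margin of order $\|\bw-\ws\|$ after rescaling, and the iteration converges linearly.

This argument only counts errors, so it applies directly to the corrupted sample. To obtain the optimal sample size, we transfer proportionality to the sample by a volume argument. It uses the fact that the weight vectors classifying a given example correctly form a convex cone.

For affine halfspaces, we view $(\bx,1)$ as a positive multiple of a log-concave vector in $\R^{d+1}$. That vector is round in any coordinates in which its minority class has a well-conditioned second moment matrix, however small the class is. We see only the directions of these vectors, and some are corrupted. We find suitable coordinates by alternating Forster transforms with a fourth-moment filter.

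\subsection{Related Work}

For isotropic log-concave marginals, \cite{KLS09} achieved error $\wt O(\opt^{1/3})+\eps$ and \cite{ABL17} achieved $O(\opt)+\eps$ by localization. The latter method was extended to a class of isotropic heavy-tailed densities in \cite{BZ17}. Affine halfspaces under Gaussian marginals were treated in \cite{DKS18,DKTZ22}. On the hypercube, \cite{DIM26} recently obtained error $\wt O(\eta)$ with an improper learner. That work and \cite{DKM19} also use the second moments of the misclassified examples, though not to rescale them.

Several of our ingredients have earlier sources. Transforming the data before running a Perceptron-type method goes back to \cite{BFKV96}; see \cite{DKT21,DTK23} for versions based on Forster transforms. Our rescaling is a finite form of the change of density in Maurey--Nikishin factorization \cite{Mau74}, and a matrix analogue of the optimality condition for log-optimal portfolios \cite{Cov84}. We compute it with sketched matrix multiplicative weights \cite{AK07}, run in epochs as in \cite{DHL19}. Geometrically decreasing step sizes are classical \cite{Gof77}, and our volume argument is in the spirit of Steinhaus's theorem on sumsets.

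The closest work to Theorem~\ref{thm:intro-affine} is \cite{Zhe26}. It estimates the moments of the minority class robustly by means of \cite{Let26}, and it compares disagreement with parameter distance in the resulting coordinates. We use both ideas, and Lemma~\ref{lem:geometry} is a projective counterpart of that comparison. The algorithm of \cite{Zhe26} goes on to minimize a hinge loss over the uncorrupted marginal and to run the SGD of \cite{DKTZ20} on a balanced restriction. Our Perceptron makes those steps unnecessary. The filter in Lemma~\ref{lem:whiten} follows the method of \cite{DKK16}.

\section{Preliminaries and Notation}

Throughout, $d\ge2$ and $\eps,\delta\in(0,1/2)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(\bv,r)$ for a closed ball. A multiset used as a subscript of $\E$, $\pr$, $\Var$ or $\err$ stands for the uniform distribution on it. We abbreviate $\err(h_{\bw})$ to $\err(\bw)$. The letters $c,C$ denote positive absolute constants. Running times count arithmetic operations on reals, and $\wt O$ hides polylogarithmic factors in all parameters. In proofs we allow failure probability $O(\delta)$, since $\delta$ can be rescaled.

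We use the elementary inequality, valid for nonzero $\bu,\bv$,
\begin{equation}\label{eq:normalize}
\big\|\bu/\|\bu\|-\bv/\|\bv\|\big\|\le2\|\bu-\bv\|/\|\bv\| .
\end{equation}
We also use the Chernoff bound and its uniform version.

\begin{fact}\label{fact:vc}
Let $\wh P$ be the empirical distribution of $N$ independent draws from $P$, and let $\tau>0$. Consider the inequalities $P(E)/2-\tau\le\wh P(E)\le2P(E)+\tau$.
\begin{enumerate}
\item For a fixed event $E$, they fail with probability at most $2e^{-\tau N/2}$.
\item \cite{LLS01} If $\tau<1$ and $N\ge C(v\log(2/\tau)+\log(1/\delta))/\tau$, then with probability $1-\delta$ they hold simultaneously for all $E$ in a given class of VC dimension $v$.
\end{enumerate}
\end{fact}

\section{A Rescaled Perceptron Learns Halfspaces with Adversarial Noise}

This section proves the following precise form of Theorem~\ref{thm:intro-main}. The algorithm does not need to know $\opt$, $\eta$ or $\alpha$.

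\begin{theorem}\label{thm:main}
On an $\eta$-corrupted sample $S$ of size $m$, Algorithm~\ref{alg:main} with parameter $\kappa$ runs in time $\wt O(\kappa^2md)$. With probability $1-\delta$, its output $\wh\bw$ satisfies the following.
\begin{enumerate}
\item[(a)] If $\D_{\bx}$ is $\kappa$-round at $\ws$ and $m\ge C\kappa^2(d\log(\kappa/\eps)+\log(1/\delta))/\eps$, then
$\err_{\D}(\wh\bw)\le O(\kappa^2)(\opt+\eta)+\eps$.
\item[(b)] If $\D_{\bx}$ is $\lambda$-proportional at $\ws$, $\kappa=12000\lambda$, and $m\ge C\lambda^4(d\log(2\lambda)+\log(1/\delta))/\eps$, then
$\err_{\D}(\wh\bw)\le O(\lambda^3)(\opt+\eta)+\eps$.
\end{enumerate}
\end{theorem}

Let $Z(\bw)$ be the multiset $\{y\bx:(\bx,y)\in S,\ h_{\bw}(\bx)\ne y\}$. For a positive definite $\Sigma$, put $\wh\bz=\bz/(12\|\bz\|_\Sigma)$, with $\wh\bz=0$ if $\bz=0$. We say that $\Sigma$ \emph{balances} a multiset $Z$ if
\[
\tr\Sigma=1\qquad\text{and}\qquad\E_{Z}[\wh\bz\,\wh\bz^\top]\preceq I .
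\]
Set $\gamma=1/(500\kappa)$. The proof rests on the following deterministic lemma.

\begin{lemma}[Rescaled mistakes point to the target]\label{lem:structural}
Let $\bw$ be a unit vector with $\ip{\bw}{\ws}\ge0$ and $\err_S(\bw)>0$, and let $r=\|\bw-\ws\|$. Suppose that
\begin{enumerate}
\item[(i)] $\err_S(\bu)\le\err_S(\bw)/20$ for every unit $\bu$ with $\|\bu-\ws\|\le r/\kappa$, and
\item[(ii)] $\err_S(\ws)\le\gamma^2\,\err_S(\bw)$.
\end{enumerate}
If $\Sigma$ balances $Z=Z(\bw)$, then $\bg=\proj_{\bw^\perp}(\E_Z[\wh\bz])$ satisfies $\|\bg\|\le1$ and $\ip{\bg}{\ws-\bw}\ge\gamma r$.
\end{lemma}

\begin{proof}
The bound $\|\bg\|\le1$ follows from $\E_Z[\wh\bz\,\wh\bz^\top]\preceq I$. By (ii), $r>0$. Let $t=r/(8\kappa)$, and call $\bz\in Z$ \emph{thin} if $\ip{\ws}{\bz}\le t\|\bz\|_\Sigma$. We first bound the number of thin vectors.

Draw $\bxi\sim\mathcal N(0,\Sigma)$. Since $\E\|\bxi\|^2=1$, the event $\mathcal E=\{\|\bxi\|\le4\}$ has probability at least $15/16$. On $\mathcal E$, the vector $\ws+t\bxi$ is nonzero, and by \eqref{eq:normalize} its normalization is within $r/\kappa$ of $\ws$. By (i), it then errs on at most $|Z|/20$ examples of $S$.

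If $\bz\ne0$ is thin, then $\ws+t\bxi$ errs on the corresponding example whenever $\ip{\bxi}{\bz}<-\|\bz\|_\Sigma$. This has probability more than $0.158$, because $\ip{\bxi}{\bz}\sim\mathcal N(0,\|\bz\|_\Sigma^2)$. If $\bz=0$, then every weight vector errs on the example, because $\bw$ does. In both cases the error and $\mathcal E$ occur together with probability at least $0.158-1/16>1/12$. Taking expectations, the number of thin vectors is at most $12|Z|/20$. So at least $2/5$ of $Z$ is not thin.

Now let $\bv=\ws-\ip{\bw}{\ws}\bw=\proj_{\bw^\perp}(\ws-\bw)$. Then $\|\bv\|\le r$ and $\ip{\bg}{\ws-\bw}=\E_Z\ip{\bv}{\wh\bz}$. Every $\bz\in Z$ has $\ip{\bw}{\bz}\le0$, and hence $\ip{\bv}{\bz}\ge\ip{\ws}{\bz}$. Consequently $\ip{\bv}{\wh\bz}\ge t/12$ if $\bz$ is not thin. Moreover, $\ip{\bv}{\wh\bz}<0$ only if $\ws$ errs on the example, and by (ii) this happens for at most a $\gamma^2$ fraction of $Z$. Applying Cauchy--Schwarz to these negative terms gives
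\[
\E_Z\ip{\bv}{\wh\bz}\ \ge\ \frac25\cdot\frac{t}{12}-\gamma\sqrt{\E_Z\ip{\bv}{\wh\bz}^2}\ \ge\ \frac{r}{240\kappa}-\gamma r\ \ge\ \gamma r .\qedhere
\]
\end{proof}

We next show that a balancing matrix always exists and can be found quickly.

\begin{lemma}[Balancing]\label{lem:balance}
Given a multiset $Z$ of $N$ vectors in $\R^d$, one can compute in time $\wt O(Nd)$ the numbers $\|\bz\|_\Sigma$, $\bz\in Z$, for a matrix $\Sigma$ that balances $Z$ with probability $1-\delta$.
\end{lemma}

\begin{proof}
Let $H(\Sigma)=\frac1N\sum_{\bz\ne0}\bz\bz^\top/\|\bz\|_\Sigma^2$. We need $H(\Sigma)\preceq144I$. The matrix $H(I/d)$ has trace at most $d$, so $H(I/d)\preceq dI$. We describe an epoch that takes a positive definite trace-one $\Sigma_0$ with $H(\Sigma_0)\preceq WI$, where $W>144$, and halves the bound $W$. At most $\log_2d$ epochs are then needed.

Let $J=\lceil8\ln d\rceil$ and $A_1=0$. For $j=1,\dots,J$, we find a trace-one $P_j\succeq0$ with
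\begin{equation}\label{eq:sketch}
\bz^\top P_j\bz\ge\frac{\bz^\top e^{A_j}\bz}{8\tr e^{A_j}}\qquad\text{for all }\bz\in Z,
\end{equation}
as explained below. We then set $\Sigma_j=(\Sigma_0+P_j)/2$, $X_j=H(\Sigma_j)/(2W)$ and $A_{j+1}=A_j+X_j$.

From $\Sigma_j\succeq\Sigma_0/2$ we get $0\preceq X_j\preceq I$. From $\Sigma_j\succeq P_j/2$ and \eqref{eq:sketch} we get $\tr(e^{A_j}H(\Sigma_j))\le16\tr e^{A_j}$. The Golden--Thompson inequality and $e^{X_j}\preceq I+2X_j$ now give
\[
\tr e^{A_{j+1}}\le\tr\big(e^{A_j}(I+2X_j)\big)\le(1+16/W)\tr e^{A_j}.
\]
Hence $\|A_{J+1}\|\le\ln d+16J/W$. The epoch returns $\overline\Sigma=\frac1J\sum_{j=1}^J\Sigma_j$. By convexity of $s\mapsto1/s$,
\[
H(\overline\Sigma)\preceq\frac1J\sum_{j=1}^JH(\Sigma_j)=\frac{2W}{J}A_{J+1}\preceq\Big(\frac W4+32\Big)I\preceq\frac W2I .
\]

It remains to construct $P_j$. Note that $0\preceq A_j\preceq JI$. Let $q$ be a Taylor polynomial of $e^{s/2}$, of degree $O(J)$, such that $e^s/2\le q(s)^2\le e^s$ on $[0,J]$. Let $\Pi$ be a fresh $d\times k$ matrix of independent $\mathcal N(0,1/k)$ entries, with $k=O(\log(Nd/\delta))$. Put $Y=q(A_j)\Pi$ and $P_j=YY^\top/\|Y\|_F^2$. By the Johnson--Lindenstrauss lemma and a union bound over all rounds, $\Pi^\top$ preserves the squared norms of the vectors $q(A_j)\bz$ and $q(A_j)\be_i$ within a factor of two. In that case $\|Y^\top\bz\|^2\ge\frac14\bz^\top e^{A_j}\bz$ and $\|Y\|_F^2\le2\tr e^{A_j}$, which gives \eqref{eq:sketch}.

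We store only the numbers $\|\bz\|_{\Sigma_j}$. Each $A_j$ is a known linear combination of the matrices $\bz\bz^\top$, so multiplying it by a vector takes time $O(Nd)$. Each of the $O(\log^2d)$ rounds therefore takes time $O(NdJk)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Rescaled Perceptron on a sample $S$ of size $m$, with parameter $\kappa$}\label{alg:main}
\begin{algorithmic}[1]
\State $\gamma\gets1/(500\kappa)$, \ $T\gets\big\lceil2\gamma^{-2}\lceil\ln m\rceil\ln\kappa\big\rceil$, \ $R_i\gets\sqrt2\,(1-\gamma^2)^{i/2}$
\For{$\bw^{(0)}\in\{\be_1,-\be_1\}$}
\For{$i=0,\dots,T-1$}
\State $Z\gets Z(\bw^{(i)})$; \ \textbf{if} $Z$ is empty \textbf{then return} $\bw^{(i)}$
\State Balance $Z$ using Lemma~\ref{lem:balance}, with failure probability $\delta/(2T)$
\State $\bv\gets\bw^{(i)}+\gamma R_i\,\proj_{(\bw^{(i)})^\perp}(\E_Z[\wh\bz])$
\State $\bw^{(i+1)}\gets\bv/\|\bv\|$
\EndFor
\EndFor
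\State \textbf{return} the iterate, from either run, with the smallest $\err_S$
\end{algorithmic}
\end{algorithm}

The algorithm needs only an approximate form of roundness. Call the sample $S$ \emph{$(\kappa,\nu)$-round at $\ws$} if for all unit vectors $\bu,\bw$,
\begin{equation}\label{eq:sample-round}
\|\bu-\ws\|\le\|\bw-\ws\|/\kappa\quad\Longrightarrow\quad\err_S(\bu)\le\err_S(\bw)/25+\nu .
\end{equation}

\begin{lemma}[Convergence]\label{lem:converge}
If $S$ is $(\kappa,\nu)$-round at $\ws$ and $\nu\ge1/m$, then with probability $1-\delta$ Algorithm~\ref{alg:main} returns $\wh\bw$ with $\err_S(\wh\bw)\le2\nu/\gamma^2=O(\kappa^2\nu)$.
\end{lemma}

\begin{proof}
Assume that every balancing call succeeds, and suppose for contradiction that every iterate has error above $2\nu/\gamma^2$. Taking $\bu=\bw=\ws$ in \eqref{eq:sample-round} shows that $\err_S(\ws)\le2\nu$. So every iterate satisfies condition (ii) of Lemma~\ref{lem:structural}. It also satisfies (i), by \eqref{eq:sample-round}, since its error exceeds $100\nu$.

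One of the two runs has $\|\bw^{(0)}-\ws\|\le\sqrt2=R_0$. We show by induction that $\|\bw^{(i)}-\ws\|\le R_i$ in that run. Suppose that $r=\|\bw^{(i)}-\ws\|\le R_i$. Then $\ip{\bw^{(i)}}{\ws}\ge0$, so Lemma~\ref{lem:structural} applies. The vector $\bv$ has norm at least one. Normalizing it is thus a projection onto the unit ball, which cannot increase its distance to $\ws$. Therefore
\[
\|\bw^{(i+1)}-\ws\|^2\le r^2-2\gamma^2R_ir+\gamma^2R_i^2 .
\]
The right side is convex in $r$. It equals $\gamma^2R_i^2$ at $r=0$ and $(1-\gamma^2)R_i^2$ at $r=R_i$, so it is at most $R_{i+1}^2$.

Let $E_j$ be the largest value of $\err_S$ on unit vectors within distance $2\kappa^{-j}$ of $\ws$. Applying \eqref{eq:sample-round} with $\bw$ at distance exactly $2\kappa^{-j}$ gives $E_{j+1}\le E_j/25+\nu$. Hence $E_j\le25^{-j}+2\nu$. For $j=\lceil\ln m\rceil$ we have $R_T\le2\kappa^{-j}$. So $\err_S(\bw^{(T)})\le1/m+2\nu\le3\nu$, a contradiction.
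\end{proof}

The uniform bound in Fact~\ref{fact:vc} costs a factor $\log(1/\eps)$. For proportional marginals, the next lemma avoids it.

\begin{lemma}[Proportionality passes to the sample]\label{lem:transfer}
Let $\D_{\bx}$ be $\lambda$-proportional at $\ws$ with constant $\alpha$, and let $\tau>0$. Draw $m\ge C(d\log(2\lambda)+\log(1/\delta))/\tau$ points from $\D_{\bx}$, and let $\hdis(\bu)$ be the fraction on which $h_{\bu}\ne h_{\ws}$. With probability $1-\delta$, every unit $\bu$ satisfies
\[
\alpha\|\bu-\ws\|/12-\tau\ \le\ \hdis(\bu)\ \le\ 40\lambda\alpha\|\bu-\ws\|+10\lambda\tau .
\]
\end{lemma}

\begin{proof}
For each $\bx$, the set of $\bv$ with $h_{\bv}(\bx)=h_{\ws}(\bx)$ is closed under addition and positive scaling. So $\hdis$ is invariant under positive scaling, and
\begin{equation}\label{eq:subadd}
\hdis(\bv+\bv')\le\hdis(\bv)+\hdis(\bv').
\end{equation}
By \eqref{eq:normalize}, we also have $\dis(\bv)\le2\lambda\alpha\|\bv-\ws\|$ for every $\bv\ne0$.

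For $j\ge0$, let $\rho_j=2^j\tau/\alpha$ and $B_j=B(\ws,\rho_j)$. Call a nonzero $\bv\in B_j$ \emph{$j$-typical} if
\[
\dis(\bv)/2-\alpha\rho_j/100\le\hdis(\bv)\le2\,\dis(\bv)+\alpha\rho_j/100 .
\]
A fixed nonzero $\bv\in B_j$ fails this test with probability at most $2\exp(-2^j\tau m/200)$. Let $\omega=\frac13(800\lambda)^{-d}$. We apply Fubini's theorem and Markov's inequality, and sum over $j$. Except with probability $\frac2\omega\sum_j\exp(-2^j\tau m/200)\le\delta$, the points that are not $j$-typical fill at most an $\omega$ fraction of the volume of $B_j$, for every $j$. Assume this. By Fact~\ref{fact:vc}, we may also assume that $\hdis(-\ws)\ge\alpha-\tau$, which is enough for the lower bound at $\bu=-\ws$. Fix a unit $\bu$ and put $r=\|\bu-\ws\|$.

\emph{Upper bound.} Take the least $j$ with $\rho_j\ge2r$, so that $\rho_j\le4r+\rho_0$. For $\bxi$ uniform in $B(0,\rho_j/2)$, both points $\bu\pm\bxi$ lie in $B_j$. Both are $j$-typical with probability at least $1-2\cdot2^d\omega>0$. For such a $\bxi$, \eqref{eq:subadd} gives
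\[
\hdis(\bu)\le\hdis(\bu+\bxi)+\hdis(\bu-\bxi)\le10\lambda\alpha\rho_j\le40\lambda\alpha r+10\lambda\tau .
\]

\emph{Lower bound.} Suppose first that $\ip{\bu}{\ws}\ge0$. We claim that $\hdis(\bu)\ge0.14\alpha r-\tau$. This is trivial if $r<\rho_0$. Otherwise choose $j$ with $r\le\rho_j\le2r$, and let $\bc=(\bu+\ws)/2$. For $\bxi$ uniform in $B(0,r/(400\lambda))$, the points $\bc+\bxi$ and $\ws+2\bxi$ lie in $B_j$. Both are $j$-typical with probability at least $1-2(800\lambda)^d\omega>0$. Fix such a $\bxi$.

The vector $\bc/\|\bc\|$ is equidistant from $\bu$ and $\ws$, so its distance from $\ws$ is at least $r/2$. Since $\|\bc\|\ge1/\sqrt2$, \eqref{eq:normalize} shows that the normalization of $\bc+\bxi$ is at distance at least $0.4r$ from $\ws$. Thus $\dis(\bc+\bxi)\ge0.4\alpha r$, whereas $\dis(\ws+2\bxi)\le0.01\alpha r$. Applying \eqref{eq:subadd} to $2(\bc+\bxi)=\bu+(\ws+2\bxi)$ proves the claim:
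\[
\hdis(\bu)\ge\hdis(\bc+\bxi)-\hdis(\ws+2\bxi)\ge0.18\alpha r-0.04\alpha r .
\]

Finally, suppose that $\ip{\bu}{\ws}<0$ and $\bu\ne-\ws$. Then $\bu'=\bu+|\ip{\bu}{\ws}|\ws$ is nonzero and orthogonal to $\ws$. By \eqref{eq:subadd} and the claim, $\hdis(\bu)\ge\hdis(\bu')\ge0.14\sqrt2\,\alpha-\tau$. This is at least $\alpha r/12-\tau$ because $r\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $2T=\wt O(\kappa^2)$ iterations, and each takes time $\wt O(md)$. For the error bounds, note that $|\err_{\D}(\bu)-\dis(\bu)|\le\opt$, and that the adversary changes each empirical error by at most $\eta$.

(a) Let $\tau=c\eps/\kappa^2$ and $\zeta=2\,\opt+\eta+\tau$. The error sets of homogeneous halfspaces have VC dimension $O(d)$. By Fact~\ref{fact:vc}, with probability $1-\delta$,
\begin{equation}\label{eq:sandwich}
\dis(\bu)/2-\zeta\le\err_S(\bu)\le2\,\dis(\bu)+\zeta\qquad\text{for all }\bu .
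\end{equation}
If $\bu,\bw$ are unit vectors with $\|\bu-\ws\|\le\|\bw-\ws\|/\kappa$, it follows that
\[
\err_S(\bu)\le\dis(\bw)/50+\zeta\le(\err_S(\bw)+\zeta)/25+\zeta .
\]
So $S$ is $(\kappa,2\zeta)$-round, and $2\zeta\ge1/m$. Lemma~\ref{lem:converge} gives $\err_S(\wh\bw)=O(\kappa^2\zeta)$. Then \eqref{eq:sandwich} gives $\dis(\wh\bw)=O(\kappa^2\zeta)$, which proves (a) when $c$ is small enough.

(b) Let $\tau=c\eps/\lambda^4$ and $\zeta=2\,\opt+\eta+11\lambda\tau$. With probability $1-\delta$, the target errs on at most a $2\,\opt+\tau$ fraction of the sample before corruption. Together with Lemma~\ref{lem:transfer}, this gives, for every unit $\bu$,
\[
\alpha\|\bu-\ws\|/12-\zeta\le\err_S(\bu)\le40\lambda\alpha\|\bu-\ws\|+\zeta .
\]
If $\|\bu-\ws\|\le\|\bw-\ws\|/\kappa$, then $\err_S(\bu)\le(480\lambda/\kappa)(\err_S(\bw)+\zeta)+\zeta$. Since $480\lambda/\kappa=1/25$, the sample is again $(\kappa,2\zeta)$-round. Lemma~\ref{lem:converge} gives $\err_S(\wh\bw)=O(\lambda^2\zeta)$. Hence $\alpha\|\wh\bw-\ws\|=O(\lambda^2\zeta)$ and $\dis(\wh\bw)=O(\lambda^3\zeta)$, which proves (b).
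\end{proof}

\section{Affine Halfspaces Can Be Learned under Heavy Tails}

We now prove Theorem~\ref{thm:intro-affine} in the following form.

\begin{theorem}\label{thm:affine}
Let $\D_{\bx}$ be $(-1)$-concave, and let $\opt$ be the error of any affine halfspace. Given an $\eta$-corrupted sample of size $m\ge Cd^4\log(d/(\eps\delta))/\eps$, one can compute in time $\poly(m)$ an affine halfspace whose error is $O(\opt+\eta)+\eps$ with probability $1-\delta$.
\end{theorem}

Put $n=d+1$. We identify affine halfspaces on $\R^d$, including the two constants, with homogeneous halfspaces evaluated at $(\bx,1)\in\R^n$. Below, a log-concave vector always has a density, but it need not be centered. Log-concavity is preserved by projections, convolutions and conditioning on a halfspace. A standard lifting reduces our problem to such vectors.

\begin{claim}\label{clm:lift}
If $\D_{\bx}$ is $(-1)$-concave, there is a log-concave vector $X=(\bxi,t)\in\R^d\times(0,\infty)$ with $\bxi/t\sim\D_{\bx}$.
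\end{claim}

\begin{proof}
Write the density of $\D_{\bx}$ as $V^{-(d+1)}$ with $V$ convex. The perspective $tV(\bxi/t)$ is convex, so $e^{-tV(\bxi/t)}/d!$ is log-concave on $\{t>0\}$. Substituting $\bxi=t\bx$ and integrating over $t$ gives $\int_0^\infty t^de^{-tV(\bx)}\,\mathrm dt/d!=V(\bx)^{-(d+1)}$. So this function is a probability density with the required property.
\end{proof}

We use four known results.

\begin{fact}[{\cite[Theorems 7 and 8]{CW01}}]\label{fact:cw}
Let $Y$ be log-concave, let $q$ be a nonzero polynomial of degree at most two, and let $\sigma^2=\E q(Y)^2$. Then $\E q(Y)^4\le C\sigma^4$, and $\pr[|q(Y)|\le s\sigma]\le C\sqrt s$ for all $s>0$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{Let26}}]\label{fact:letwin}
If $Y$ is isotropic and log-concave and $M$ is symmetric, then $\Var[Y^\top MY]\le8\|M\|_F^2$.
\end{fact}

\begin{fact}[{\cite{Bal88}; see \cite[Section 2.5]{BGVV14}}]\label{fact:ball}
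If $f$ is a positive log-concave density on $\R^2$ and $p>0$, then $\{\bx:\int_0^\infty2sf(s\bx)\,\mathrm ds\ge p\}$ is a convex body containing the origin.
\end{fact}

\begin{fact}[Forster transform {\cite[Theorem 1.5]{DTK23}}]\label{fact:forster}
Given a multiset $Z$ of nonzero vectors in $\R^n$, a randomized algorithm running in time $\poly(|Z|,n,\log(1/\delta))$ returns one of the following with probability $1-\delta$:
\begin{enumerate}
\item a proper subspace $W$ with $|Z\cap W|>|Z|\dim(W)/n$; or
\item an invertible $L$ such that the vectors $\wt\bz=\sqrt n\,L\bz/\|L\bz\|$ satisfy $\frac12I\preceq\E_Z[\wt\bz\,\wt\bz^\top]\preceq2I$.
\end{enumerate}
\end{fact}

We need Fact~\ref{fact:letwin} only with some absolute constant in place of $8$. In that form it also follows from the recent proofs of the KLS conjecture, such as \cite{BKL26}.

Let $Y$ be log-concave with $B=\E[YY^\top]$. For every unit $\bu$, Fact~\ref{fact:cw} applied to $\ip{\bu}{Y}$ and Markov's inequality applied to $\|Y\|^2$ give
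\begin{equation}\label{eq:angular}
\pr\Big[\ip{\bu}{Y}^2\ge c\,\frac{\bu^\top B\bu}{\tr B}\,\|Y\|^2\Big]\ge0.9 .
\end{equation}
Next, write $Y=\bv+\Gamma^{1/2}Y_0$ with $Y_0$ isotropic, so that $\|\bv\|^2,\|\Gamma\|\le\|B\|$. For symmetric $M$, the form $Y^\top MY$ is a constant plus $2\bv^\top M\Gamma^{1/2}Y_0+Y_0^\top\Gamma^{1/2}M\Gamma^{1/2}Y_0$. Fact~\ref{fact:letwin} therefore gives
\begin{equation}\label{eq:variance}
\Var[Y^\top MY]\le C\|B\|^2\|M\|_F^2 .
\end{equation}

The first lemma identifies coordinates in which Algorithm~\ref{alg:main} applies.

\begin{lemma}[Roundness from the minority class]\label{lem:geometry}
For every $C_0$ there is $\kappa_0$ with the following property. Let $X$ be log-concave in $\R^n$, let $\ws$ be a unit vector, and let $y_0$ be a label with $p=\pr[h_{\ws}(X)=y_0]\in(0,1/2]$. If $\E[XX^\top\mid h_{\ws}(X)=y_0]$ has condition number at most $C_0$, then the law of $X$ is $\kappa_0$-round at $\ws$.
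\end{lemma}

\begin{proof}
Implicit constants in this proof depend only on $C_0$. Let $\bu$ be a unit vector at angle $\theta$ from $\ws$. We show that $\dis(\bu)=\Omega(p\theta)$ for all $\theta$, and that $\dis(\bu)=O(p\theta)$ when $\theta$ is below a constant. Since $2\theta/\pi\le\|\bu-\ws\|\le\theta$, and the vector $\bu$ in Definition~\ref{def:round} is within $2/\kappa_0$ of $\ws$, the lemma follows for large $\kappa_0$.

Negating $\bu$ and $\ws$ if necessary, assume that $y_0=1$. Project onto a plane containing both vectors, with coordinates $(a,b)$ in which $\ws=(1,0)$. This does not increase the condition number. By convolving with a Gaussian whose variance tends to zero, we may assume that the planar density $f$ is positive. The only cost is that we must allow $p\le2/3$ and condition number $2C_0$.

Let $K$ be the body in Fact~\ref{fact:ball}. In polar coordinates, the probability of any cone is seen to equal $p$ times the area of its intersection with $K$. In particular, $K_+=K\cap\{a\ge0\}$ has area $1$, and $K_-=K\cap\{a\le0\}$ has area at least $1/2$.

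\emph{The shape of $K$.} Take a nonzero $\bv\in K_+$ and a unit vector $\be\perp\bv$. For $\bx\in K_+$, the triangle with vertices $0,\bv,\bx$ has area at most $1$, so $|\ip{\be}{\bx}|\le2/\|\bv\|$. Apply \eqref{eq:angular} to the planar law conditioned on $a\ge0$. It shows that a part of $K_+$ of area at least $0.9$ satisfies $\|\bx\|=O(|\ip{\be}{\bx}|)=O(1/\|\bv\|)$. This forces $\|\bv\|=O(1)$. Thus $K_+\subseteq B(0,R)$ with $R=O(1)$.

The inradius of a planar convex body is at least its area divided by its perimeter. So $K_+$ contains a disc $D_0$ of radius $r_0=1/(2\pi R)$. Its center $(a_0,b_0)$ has $r_0\le a_0\le R$ and $|b_0|\le R$. For $(a,b)\in K_-$, the segment to $(a_0,b_0)$ meets the $b$-axis at height $(a_0b+|a|b_0)/(a_0+|a|)$, which is at most $R$ in absolute value. Rearranging,
\begin{equation}\label{eq:width}
|b|\le R+2R|a|/r_0\qquad\text{for all }(a,b)\in K .
\end{equation}

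\emph{Upper bound.} Let $\theta\le\arctan(r_0/(4R))$. The disagreement region lies in $\{|a|\le|b|\tan\theta\}$. By \eqref{eq:width}, the points of $K$ in this set have $|b|\le2R$. Hence $\dis(\bu)\le8R^2p\tan\theta=O(p\theta)$.

\emph{Lower bound.} We first show that $K$ contains a disc of radius $r_1=\Omega(1)$ centered on the $b$-axis. If $K$ has a point with $a=-1$, a convex combination of that point and $D_0$ is such a disc, of radius $r_0/(1+a_0)$. Otherwise, $K_-$ lies in a disc of radius $O(1)$ by \eqref{eq:width}. It then contains a disc of radius $\Omega(1)$, and we take a convex combination of that disc and $D_0$.

Let the center be $(0,b_1)$. By symmetry we may assume that $0\le b_1\le R$. Then $K$ contains the triangle with vertices $0$ and $(\pm r_1/2,\,b_1+r_1/2)$. So it contains a sector about the positive $b$-axis of radius $r_1/2$ and half-angle $\theta_1=\Omega(1)$. The disagreement region contains a cone of angle $\theta$ that has the positive $b$-axis as one side. Hence $\dis(\bu)\ge p\,r_1^2\min(\theta,\theta_1)/8=\Omega(p\theta)$.
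\end{proof}

The second lemma finds such coordinates from corrupted directions.

\begin{lemma}[Robust whitening from directions]\label{lem:whiten}
There are absolute constants $c_0,C_0>0$ and a polynomial-time algorithm with the following guarantee. Let $X$ be log-concave in $\R^n$. Let $G$ consist of $N\ge Cn^2(n^2\log n+\log(1/\delta))$ independent copies of $X$, each multiplied by an arbitrary positive number. An adversary deletes at most $c_0N$ elements of $G$ and inserts at most $c_0N$ nonzero vectors. From the result, the algorithm computes with probability $1-\delta$ an invertible $L$ such that $L\,\E[XX^\top]L^\top$ has condition number at most $C_0$.
\end{lemma}

\begin{proof}
The algorithm starts from its input $Z$ and repeats the following steps. The constant $C_1$ is fixed below.
\begin{enumerate}
\item Apply Fact~\ref{fact:forster} to $Z$. If it returns a subspace $W$, delete a uniformly random element of $Z\cap W$ and start the next round.
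\item Otherwise it returns $L$. Among the functions $\varphi(\bz)=\wt\bz^\top M\wt\bz$ with $M$ symmetric and $\|M\|_F=1$, find one whose variance on $Z$ is at least half the maximum. This is an eigenvector computation.
\item If $\Var_Z[\varphi]\le C_1$, return $L$. Otherwise delete one $\bz\in Z$, chosen with probability proportional to $(\varphi(\bz)-\E_Z\varphi)^2$.
\end{enumerate}
If $Z$ becomes empty or a call to Fact~\ref{fact:forster} fails, the algorithm returns $I$. It thus halts in polynomial time on every input. By a union bound, we may assume that no call fails.

Almost surely, every proper subspace $W$ contains at most $\dim W$ elements of $G$. The cones $\{\bx:\bx^\top Q\bx>0\}$ have VC dimension $O(n^2)$ and are invariant under positive scaling. So by Fact~\ref{fact:vc}, with probability $1-\delta$,
\begin{equation}\label{eq:cones}
\pr_G[\bz^\top Q\bz>0]\le2\pr[X^\top QX>0]+c_0/n^2\qquad\text{for all symmetric }Q .
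\end{equation}
Assume both properties, and let $c_0\le1/100$. Consider a round before which the algorithm has made at most $3c_0N$ deletions. Then $|Z\cap G|\ge0.96N$, $|Z|\le1.01N$, and the fraction $\beta$ of inserted vectors in $Z$ is at most $2c_0$. If the round produces $L$, let $Y=LX$ and $B=\E[YY^\top]$. Scaling $L$ does not change any $\wt\bz$, so we may assume that $\tr B=n$. The implicit constants in Steps 1 and 2 do not depend on $c_0$ or $C_1$.

\emph{Step 1: $\|B\|=O(1)$.} Let $\bu$ be a top unit eigenvector of $B$. By \eqref{eq:angular} and \eqref{eq:cones}, at most $0.21N$ elements of $G$ have $\ip{\bu}{\wt\bz}^2<c\|B\|$. So at least half of $Z$ has $\ip{\bu}{\wt\bz}^2\ge c\|B\|$. Since $\E_Z\ip{\bu}{\wt\bz}^2\le2$, we get $\|B\|\le4/c$.

\emph{Step 2: $\Var_{Z\cap G}[\varphi]\le C_2$ for an absolute constant $C_2$.} Let $M'=M-(\tr(MB)/n)I$ and $\psi(\bz)=\wt\bz^\top M'\wt\bz$. Since $\|\wt\bz\|^2=n$, the functions $\psi$ and $\varphi$ differ by a constant. We have $\|M'\|_F\le1+\|B\|=O(1)$, so $|\psi|=O(n)$ everywhere. Also $\E[Y^\top M'Y]=0$, so \eqref{eq:variance} gives $\E(Y^\top M'Y)^2=O(1)$.

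Applying \eqref{eq:variance} to the identity matrix gives $\Var[\|Y\|^2]=O(n)$. By Fact~\ref{fact:cw}, $\E(\|Y\|^2-n)^4=O(n^2)$, and hence $\pr[\|Y\|^2<n/2]=O(1/n^2)$. Outside this event, $|\psi(X)|\le2|Y^\top M'Y|$. It follows that $\E\psi(X)^2=O(1)$.

The sets $\{\psi>s\}$ and $\{-\psi>s\}$ are cones of the kind in \eqref{eq:cones}. Integrating that bound against $2s\,\mathrm ds$ over $0\le s\le\sup|\psi|$ gives
\[
\E_G\psi^2\le2\E\psi(X)^2+(2c_0/n^2)\sup\psi^2=O(1).
\]
Finally, $\Var_{Z\cap G}[\varphi]\le\E_{Z\cap G}\psi^2\le2\E_G\psi^2$. We now fix $C_1=10C_2$.

\emph{Step 3: the algorithm stops early.} We claim that a deletion in such a round removes an element of $G$ with probability at most $1/5$. For a deletion from a subspace, the probability is at most $n/|Z|\le1/5$. For the other kind, let $v=\Var_Z[\varphi]>C_1$. The law of total variance gives $(1-\beta)(\E_{Z\cap G}\varphi-\E_Z\varphi)^2\le\beta v$. So the probability is
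\[
\frac{(1-\beta)\,\E_{Z\cap G}(\varphi-\E_Z\varphi)^2}{v}\le\frac{C_2}{v}+\beta\le\frac15 .
\]
Suppose that the algorithm makes $k=\lfloor3c_0N\rfloor$ deletions. At least $k-c_0N\ge k/2$ of these first $k$ deletions must remove elements of $G$. By Azuma's inequality, this has probability $e^{-\Omega(k)}\le\delta$. We may therefore assume that the algorithm returns $L$ in a round of the kind considered above.

\emph{Step 4: $B\succeq\Omega(1)I$ in that round.} Let $\bu$ be a unit vector. We have $1/2\le\E_Z\ip{\bu}{\wt\bz}^2\le2$. The stopping rule, applied to $M=\bu\bu^\top$, gives $\E_Z\ip{\bu}{\wt\bz}^4\le2C_1+4$. By Cauchy--Schwarz,
\[
\pr_Z[\ip{\bu}{\wt\bz}^2>1/4]\ge c_1:=\frac1{16(2C_1+4)} .
\]
We now fix $c_0=\min(1/100,c_1/20)$. At least $(0.96c_1-c_0)N$ elements of $G$ satisfy $\ip{\bu}{\wt\bz}^2>1/4$. So \eqref{eq:cones} gives $\pr[n\ip{\bu}{Y}^2>\|Y\|^2/4]\ge2c_1/5$. By Fact~\ref{fact:cw}, there is an absolute $c_2>0$ with $\pr[\|Y\|^2\le c_2n]\le c_1/5$. Thus $\ip{\bu}{Y}^2>c_2/4$ with probability at least $c_1/5$, and $\bu^\top B\bu\ge c_1c_2/20$. Together with Step 1, this bounds the condition number of $B$.
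\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Regard the sample $S$ as consisting of labeled points $(\bx,1)\in\R^n$. Let $c_0,C_0$ be the constants of Lemma~\ref{lem:whiten}, and let $\kappa_0$ be the corresponding constant of Lemma~\ref{lem:geometry}. For each $y_0\in\{\pm1\}$, the learner does the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:whiten} to the points labeled $y_0$, obtaining $L$.
\item Apply $L$ to every point of $S$ and run Algorithm~\ref{alg:main} with parameter $\kappa_0$, obtaining $\bu$.
\item Record the candidate $L^\top\bu$.
\end{enumerate}
It returns whichever of the two candidates and the two constants has the smallest error on $S$.

Let $\tau=c\eps$ and $\zeta=2\,\opt+\eta+\tau$. By Fact~\ref{fact:vc}, we may assume that \eqref{eq:sandwich} holds for all weight vectors in $\R^n$; its derivation did not use roundness. We may also assume that the target errs on at most $(2\,\opt+\tau)m$ examples before corruption. It suffices to show that one of the four hypotheses has $\err_S=O(\zeta)$. Indeed, \eqref{eq:sandwich} then shows that the output has error $O(\zeta)$ under $\D$.

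Let $y_0$ be the less likely value of the target, and let $p\le1/2$ be its probability. If $p\le4\zeta/c_0$, the constant $-y_0$ has $\err_S\le2p+\zeta=O(\zeta)$. So assume that $p>4\zeta/c_0$.

By Claim~\ref{clm:lift}, we may view the points before corruption as positive multiples of independent copies of a log-concave vector $X$. Let $G$ consist of those on which the target equals $y_0$. Given their indices, the underlying copies are independent draws from the log-concave law of $X$ conditioned on $h_{\ws}(X)=y_0$. With probability $1-\delta$,
\[
|G|\ge(p/2-\tau)m\ge\zeta m/c_0\ge\tau m,
\]
which is large enough for Lemma~\ref{lem:whiten}. The points of $S$ labeled $y_0$ arise from $G$ by at most $\zeta m\le c_0|G|$ deletions and at most as many insertions. Hence, with probability $1-\delta$, the matrix $L\,\E[XX^\top\mid h_{\ws}(X)=y_0]\,L^\top$ has condition number at most $C_0$.

By Lemma~\ref{lem:geometry}, the law of $LX$ is $\kappa_0$-round at the normalization of $L^{-\top}\ws$. Since \eqref{eq:sandwich} holds for all weight vectors at once, it remains true in the new coordinates, even though $L$ depends on $S$. As in the proof of Theorem~\ref{thm:main}(a), the transformed sample is therefore $(\kappa_0,2\zeta)$-round. Lemma~\ref{lem:converge} now gives $\err_S(L^\top\bu)=O(\zeta)$.
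\end{proof}

\end{document}
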